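\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vrho}{\varrho}
\newcommand{\bx}{\bar x}

\title{A Slater Point Approach to the Convergence of the\\
Lu--Zhang Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Zhang introduced an augmented Lagrangian method for a class of
nonsmooth nonconvex programs that includes their model of sparse principal
component analysis. Their main theorem says that every accumulation point is
feasible and that, under Robinson's condition, the associated multiplier
estimates are bounded and accumulate only at Lagrange multipliers. Bounds of
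this kind are usually obtained by normalizing an unbounded sequence to reach
a contradiction, or from an open mapping theorem. In this paper we give a
short direct proof of the full theorem. For each sign pattern of the equality
multipliers, Robinson's condition supplies a Slater point of the signed
linearized constraints. The stopping test of the method, evaluated at that
point, bounds the multipliers. The same test, evaluated at an arbitrary
point, becomes the optimality condition in the limit.
\end{abstract}

\section{Introduction}\label{intro}

Augmented Lagrangian methods are a standard tool of constrained optimization.
On a nonconvex problem they can fail in two ways: the iterates may approach
an infeasible point, and the multiplier estimates may diverge. In their work
on sparse principal component analysis, Lu and Zhang \cite{LZ} designed a
variant that caps the augmented Lagrangian values and makes the penalty
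parameter grow faster than the multipliers. Their main theorem
\cite[Theorem 3.3]{LZ} excludes the first failure outright, and the second
along any subsequence whose limit satisfies Robinson's condition.

The feasibility statement takes only a few lines. The work lies in bounding
the multipliers and identifying their limits, and several approaches to this
are known. Lu and Zhang argued by contradiction. They normalized the
multipliers, extracted a degenerate multiplier in the limit, and excluded it
by a dual form of Robinson's condition. Kanzow, Steck and Wachsmuth
\cite{KSW} gave a direct estimate for smooth problems in Banach spaces, based
on the generalized open mapping theorem of Zowe and Kurcyusz \cite{ZK}. Other
authors weakened the constraint qualification. Chen et al.\ \cite{CGLY} used
a relaxed constant positive linear dependence condition, and Birgin, De
Marchi and Mehlitz \cite{BDM} used a form of quasinormality. Andreani et al.\
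\cite{AHPS} and Kanzow and Kr\"uger \cite{KK} bounded the multipliers of
safeguarded methods by means of an error bound or a Polyak--{\L}ojasiewicz
inequality.

For convex inequality constraints there is a much easier classical argument,
which is to evaluate the Lagrangian at a Slater point. Every multiplier then
appears with a coefficient of the same strict sign, so none of them can be
large (see, e.g., \cite[Lemma 1]{NO}, and \cite{JG} for related bounds with
nonconvex inequalities). Equality constraints seem to rule this argument out,
since they cannot hold strictly.

In this paper we show that the Slater argument nevertheless proves the
theorem of Lu and Zhang. At a given iteration each equality multiplier has a
sign, so the test point only needs to lie strictly on \emph{one} side of the
corresponding linearized constraint. Such a point can be read off from the
definition of Robinson's condition. There are finitely many sign patterns, so
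finitely many points serve all late iterations. The resulting bound needs no
contradiction, normalization, compactness argument or open mapping theorem.

The Slater argument is classical, as is the writing of approximate
stationarity as a variational inequality (see, e.g., the proof of
\cite[Theorem 3.1]{SH}). The short arguments for feasibility and for the
inactive constraints are taken from \cite{LZ}. Our contribution is the
reduction to the Slater argument by sign patterns, which we have not seen in
earlier proofs.

Section \ref{main} contains the statement and the complete proof. In Section
\ref{compare} we compare the proof with the earlier ones, and in Section
\ref{concl} we record two by-products.

\subsection{Notation}\label{notation}

We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the Euclidean
distance to a set, $\|\cdot\|_1$ for the $l_1$-norm, and $[\,\cdot\,]^+$ for
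the componentwise positive part. Let $P:\R^n\to\R$ be convex, let
$X\subseteq\R^n$ be closed and convex, and let $x\in X$. The subdifferential
and the normal cone are
\begin{align*}
\partial P(x)&=\{z:\ z^T(y-x)\le P(y)-P(x)\ \ \forall y\in\R^n\},\\
N_X(x)&=\{v:\ v^T(y-x)\le 0\ \ \forall y\in X\}.
\end{align*}
The tangent cone $T_X(x)$ is the closure of $\{(y-x)/t:\ y\in X,\ t>0\}$.

We use two textbook facts. First, $P$ is continuous
\cite[Corollary 10.1.1]{Rock}. Second, for $a\in\R^n$,
\begin{equation}\label{convex-opt}
x \text{ minimizes } y\mapsto a^Ty+P(y) \text{ over } X
\quad\Longleftrightarrow\quad 0\in a+\partial P(x)+N_X(x)
\end{equation}
\cite[Theorem 27.4]{Rock}. The second fact serves only to put the conclusion
in the form used in \cite{LZ}, and it can be avoided (see Remark
\ref{no-sum}).

\section{Augmented Lagrangian method and its convergence}\label{main}

In this section we describe the problem and the method of \cite{LZ}, and then
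prove the convergence theorem.

\subsection{First-order optimality conditions}

The problem is
\begin{equation}\label{nlp}
\min\ \{f(x)+P(x):\ g(x)\le 0,\ h(x)=0,\ x\in X\},
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously
differentiable, and $P$ and $X$ are as in Subsection \ref{notation}. The
Jacobians of $g$ and $h$ are written $g'$ and $h'$.

Let $x^*$ be feasible and put $\cA(x^*)=\{i:\ g_i(x^*)=0\}$. A pair
$(\lambda,\mu)\in\R^m\times\R^p$ is a vector of \emph{Lagrange multipliers}
at $x^*$ if
\begin{gather}
0\in\nabla f(x^*)+g'(x^*)^T\lambda+h'(x^*)^T\mu+\partial P(x^*)+N_X(x^*),
\label{kkt1}\\
\lambda_i\ge0,\qquad \lambda_i g_i(x^*)=0,\qquad i=1,\dots,m. \label{kkt2}
\end{gather}
\emph{Robinson's condition} \cite{Rob} holds at $x^*$ if
\begin{equation}\label{rob}
\left\{\begin{bmatrix}g'(x^*)d-v\\ h'(x^*)d\end{bmatrix}:\
d\in T_X(x^*),\ v\in\R^m,\ v_i\le0\ \ \forall i\in\cA(x^*)\right\}
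=\R^m\times\R^p.
\end{equation}
We need only the following immediate consequence of it.

\begin{lemma}\label{slater}
If \eqref{rob} holds, then for each $s\in\{-1,1\}^p$ there is a point
$\bx^s\in X$ such that
\begin{equation}\label{strict}
\nabla g_i(x^*)^T(x^*-\bx^s)>0\ \ \forall i\in\cA(x^*),\qquad
s_j\nabla h_j(x^*)^T(x^*-\bx^s)>0\ \ \forall j.
\end{equation}
\end{lemma}

\begin{proof}
Represent the vector $-(1,\dots,1,s)$ as in \eqref{rob}. This gives
$d\in T_X(x^*)$ with $\nabla g_i(x^*)^Td<0$ for $i\in\cA(x^*)$ and
$s_j\nabla h_j(x^*)^Td<0$ for all $j$. These strict inequalities hold for all
vectors near $d$, and hence for one of the form $(\bx^s-x^*)/t$ with
$\bx^s\in X$ and $t>0$.
\end{proof}

\subsection{Global convergence of the method}

The augmented Lagrangian of \eqref{nlp} with penalty parameter $\vrho>0$ is
\[
L_\vrho(x,\lambda,\mu)=f(x)+P(x)
+\frac{\|[\lambda+\vrho g(x)]^+\|^2-\|\lambda\|^2}{2\vrho}
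+\mu^Th(x)+\frac{\vrho}{2}\|h(x)\|^2 .
\]

\noindent{\bf Augmented Lagrangian method of Lu and Zhang:}\\[3pt]
The data are $\lambda^0\in\R^m_+$, $\mu^0\in\R^p$, $\vrho_0>0$, $\tau>0$,
$\sigma>1$, $\Upsilon\in\R$ and tolerances $\epsilon_k>0$. For
$k=0,1,\dots$, let $w_k=L_{\vrho_k}(\cdot,\lambda^k,\mu^k)-P$ and do the
following.
\begin{itemize}
\item[1)] Find $x^k\in X$ with
\begin{equation}\label{test}
\dist\big(-\nabla w_k(x^k),\,\partial P(x^k)+N_X(x^k)\big)\le\epsilon_k,
\qquad L_{\vrho_k}(x^k,\lambda^k,\mu^k)\le\Upsilon .
\end{equation}
\item[2)] Put $\lambda^{k+1}=[\lambda^k+\vrho_kg(x^k)]^+$ and
$\mu^{k+1}=\mu^k+\vrho_kh(x^k)$.
\item[3)] Put $\vrho_{k+1}=\max\{\sigma\vrho_k,\
\|\lambda^{k+1}\|^{1+\tau},\ \|\mu^{k+1}\|^{1+\tau}\}$.
\end{itemize}

In \cite{LZ} the tolerances decrease, and $\Upsilon$ is chosen from a known
feasible point so that step 1) can be carried out. The theorem concerns a
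sequence that has been generated, so we do not need these restrictions.

\begin{theorem}[{Lu and Zhang \cite[Theorem 3.3]{LZ}}]\label{main-thm}
Let the above method be run with $\epsilon_k\to0$, and let $x^*$ be the limit
of a subsequence $\{x^k\}_{k\in K}$.
\begin{itemize}
\item[(a)] The point $x^*$ is feasible for \eqref{nlp}.
\item[(b)] If Robinson's condition \eqref{rob} holds at $x^*$, then
$\{(\lambda^{k+1},\mu^{k+1})\}_{k\in K}$ is bounded, and each of its
accumulation points satisfies \eqref{kkt1}--\eqref{kkt2}.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $k$ runs over $K$. Step 3) gives $\vrho_k\ge\sigma^k\vrho_0$ and
$\|\lambda^k\|,\|\mu^k\|\le\vrho_k^{1/(1+\tau)}$ for $k\ge1$. Hence
$\vrho_k\to\infty$ and $(\lambda^k,\mu^k)/\vrho_k\to0$.

(a) We have $x^*\in X$ because $X$ is closed. The definition of $L_\vrho$ and
the second test in \eqref{test} give
\[
\tfrac12\|[g(x^*)]^+\|^2+\tfrac12\|h(x^*)\|^2
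=\lim\frac{L_{\vrho_k}(x^k,\lambda^k,\mu^k)}{\vrho_k}
\le\lim\frac{\Upsilon}{\vrho_k}=0 .
\]

(b) Since $\lambda_i^{k+1}=\vrho_k[\lambda_i^k/\vrho_k+g_i(x^k)]^+$, for all
large $k$ we have
\begin{equation}\label{inactive}
\lambda^{k+1}\ge0,\qquad \lambda_i^{k+1}=0\quad\forall i\notin\cA(x^*).
\end{equation}
Let $x\in X$. By definition, every $u\in\partial P(x^k)+N_X(x^k)$ satisfies
$u^T(x-x^k)\le P(x)-P(x^k)$. So the first test in \eqref{test} yields
\begin{equation}\label{key}
\nabla w_k(x^k)^T(x^k-x)\le P(x)-P(x^k)+\epsilon_k\|x-x^k\|
\qquad\forall x\in X,
\end{equation}
where, by step 2),
\[
\nabla w_k(x^k)=\nabla f(x^k)+\sum_{i=1}^m\lambda_i^{k+1}\nabla g_i(x^k)
+\sum_{j=1}^p\mu_j^{k+1}\nabla h_j(x^k).
\]
Both assertions follow from \eqref{key}.

As $s$ ranges over $\{-1,1\}^p$, \eqref{strict} lists finitely many positive
numbers. By continuity there is $\delta>0$ such that, for all large $k$, they
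are all at least $\delta$ when $x^*$ is replaced by $x^k$ (the index set
$\cA(x^*)$ being kept). For such a $k$, choose $s$ with
$\mu_j^{k+1}=s_j|\mu_j^{k+1}|$ for all $j$, and put $x=\bx^s$ in \eqref{key}.
In view of \eqref{inactive}, we get
\begin{equation}\label{bound}
\delta\,\|(\lambda^{k+1},\mu^{k+1})\|_1\le
\nabla f(x^k)^T(\bx^s-x^k)+P(\bx^s)-P(x^k)+\epsilon_k\|\bx^s-x^k\| .
\end{equation}
The right-hand side converges for each of the finitely many $s$. Hence the
multipliers are bounded.

Finally, let $(\lambda^*,\mu^*)$ be an accumulation point of the multipliers.
It satisfies \eqref{kkt2} by \eqref{inactive}. Along the corresponding
subsequence, $\nabla w_k(x^k)$ tends to
$a=\nabla f(x^*)+g'(x^*)^T\lambda^*+h'(x^*)^T\mu^*$, and \eqref{key} becomes
\begin{equation}\label{limit}
a^Tx^*+P(x^*)\le a^Tx+P(x)\qquad\forall x\in X.
\end{equation}
By \eqref{convex-opt}, this is \eqref{kkt1}.
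\end{proof}

\section{Comparison with existing proofs}\label{compare}

In this section we identify the steps of the earlier arguments that are no
longer needed. Nothing here is used in the proof above.

\begin{remark}
The proof of part (b) in \cite{LZ} follows three sequences, namely the
multipliers, the subgradients and the normal vectors. It passes to the limit
twice, once after normalization and once without it. It relies on
\begin{itemize}
\item[i)] the local boundedness of $\partial P$;
\item[ii)] the closedness of the graphs of $\partial P$ and $N_X$;
\item[iii)] a contradiction argument, with convergent subsequences of the
normalized multipliers and normal vectors;
\item[iv)] a separate argument, from the proof of \cite[Theorem 3.2]{LZ},
that \eqref{rob} excludes a nonzero degenerate multiplier.
\end{itemize}
In our proof the subgradients and normal vectors disappear at \eqref{key},
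before any limit of them is needed, which removes i) and ii). Lemma
\ref{slater} and the substitution $x=\bx^s$ replace iii) and iv).
\end{remark}

\begin{remark}
The closest direct argument that we know is \cite[Theorem 5.5]{KSW}, which
treats a smooth objective without the set $X$. It first uses the open mapping
theorem of \cite{ZK} to represent all vectors of a ball by uniformly bounded
data. Moving from $x^*$ to $x^k$ then creates error terms proportional to the
norm of the multiplier, and these must be estimated and absorbed. In
\eqref{bound} every multiplier term already has the right sign, so neither
step arises. Our argument does depend on there being finitely many scalar
constraints, as in \eqref{nlp}, whereas that of \cite{KSW} does not.
\end{remark}

\begin{remark}
To reach Theorem \ref{main-thm} through the weaker qualifications of
\cite{AHPS,BDM,CGLY,KK}, one must also derive them from \eqref{rob} and adapt
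the arguments to the present problem and method. For instance, the estimate
in \cite[Theorem 3.7]{KK} uses an a priori bound on the multipliers that
enter the subproblems, and steps 1)--3) impose no such bound.
\end{remark}

\begin{remark}\label{no-sum}
The fact \eqref{convex-opt} plays no part in the bound \eqref{bound}. Its one
use can be replaced by the following lines, which are essentially the closing
step of \cite{LZ}. Choose $z^k\in\partial P(x^k)$ and $v^k\in N_X(x^k)$ with
$\nabla w_k(x^k)+z^k+v^k\to0$. Since
$\|z^k\|\le\max_{\|u\|\le1}P(x^k+u)-P(x^k)$, we have $z^k\to z$ and
$v^k\to-a-z$ along a further subsequence. Taking limits in the inequalities
that define $\partial P$ and $N_X$ gives $z\in\partial P(x^*)$ and
$-a-z\in N_X(x^*)$, which is \eqref{kkt1}.
\end{remark}

\section{Concluding remarks}\label{concl}

In this paper we proved the convergence theorem of Lu and Zhang, under its
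original hypotheses, by evaluating one inequality at finitely many Slater
points and then passing to the limit in it. The proof gives two further
pieces of information.

First, the bound is explicit. Every accumulation point of
$\{(\lambda^{k+1},\mu^{k+1})\}_{k\in K}$ has $l_1$-norm at most
\[
\frac1\delta\,\max_{s\in\{-1,1\}^p}
\big\{\nabla f(x^*)^T(\bx^s-x^*)+P(\bx^s)-P(x^*)\big\}.
\]
The computation leading to \eqref{bound}, with $x^k=x^*$ and $\epsilon_k=0$,
gives the same bound for every vector of Lagrange multipliers at $x^*$. This
recovers the boundedness assertion of \cite[Theorem 3.2]{LZ}, which for
smooth programs goes back to Gauvin \cite{Gau}.

Second, the subgradients of $P$ need not be locally bounded. Theorem
\ref{main-thm} remains true if $P$ is a lower semicontinuous convex function
that is finite on $X$ and equals $+\infty$ elsewhere, such as
$\sum_i x_i\log x_i$ on $X=\R^n_+$. Indeed, $\liminf P(x^k)\ge P(x^*)$ along
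$K$. In part (a), the left-hand side is therefore at most
$\liminf L_{\vrho_k}(x^k,\lambda^k,\mu^k)/\vrho_k\le0$. In part (b), the
right-hand side of \eqref{bound} is still bounded above, and \eqref{key}
still yields \eqref{limit}. That inequality now says directly that
$-a\in\partial P(x^*)$, which implies \eqref{kkt1}.

\begin{thebibliography}{99}

\bibitem{AHPS} R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin.
Primal-dual global convergence of an augmented Lagrangian method under the
error bound condition. Preprint, Optimization Online, 2025, revised 2026.

\bibitem{BDM} E. G. Birgin, A. De Marchi and P. Mehlitz.
Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

\bibitem{CGLY} X. Chen, L. Guo, Z. Lu and J. J. Ye.
An augmented Lagrangian method for non-Lipschitz nonconvex programming.
\emph{SIAM J. Numer. Anal.}, 55:168--193, 2017.

\bibitem{Gau} J. Gauvin.
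A necessary and sufficient regularity condition to have bounded multipliers
in nonconvex programming. \emph{Math. Program.}, 12:136--138, 1977.

\bibitem{JG} Z. Jia and B. Grimmer.
First-order methods for nonsmooth nonconvex functional constrained
optimization with or without Slater points. arXiv:2212.00927, 2022.

\bibitem{KK} C. Kanzow and J. Kr\"uger.
Convergence of the safeguarded augmented Lagrangian method under the
Polyak--{\L}ojasiewicz constraint qualification for constrained composite
optimization. arXiv:2606.25567, 2026.

\bibitem{KSW} C. Kanzow, D. Steck and D. Wachsmuth.
An augmented Lagrangian method for optimization problems in Banach spaces.
\emph{SIAM J. Control Optim.}, 56:272--291, 2018. Numbering as in
arXiv:1807.04467.

\bibitem{LZ} Z. Lu and Y. Zhang.
An augmented Lagrangian approach for sparse principal component analysis.
\emph{Math. Program.}, 135:149--193, 2012. Numbering as in the arXiv version
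of July 2009.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar.
Approximate primal solutions and rate analysis for dual subgradient methods.
\emph{SIAM J. Optim.}, 19:1757--1780, 2009.

\bibitem{Rob} S. M. Robinson.
Stability theory for systems of inequalities, Part II: Differentiable
nonlinear systems. \emph{SIAM J. Numer. Anal.}, 13:497--513, 1976.

\bibitem{Rock} R. T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SH} Q. Shi and M. Hong.
Penalty dual decomposition method for nonsmooth nonconvex optimization,
Part I: Algorithms and convergence analysis. arXiv:1712.04767, 2017.

\bibitem{ZK} J. Zowe and S. Kurcyusz.
Regularity and stability for the mathematical programming problem in Banach
spaces. \emph{Appl. Math. Optim.}, 5:49--62, 1979.

\end{thebibliography}

\end{document}
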